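# The Price of Subsampling in Coordinate Descent with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a model with $n$ parameters is fitted to $N$ observations and both numbers are large, one would like each iteration to read a few observations and modify a few parameters. With this motivation, Sinha [Sin15] studies a projected gradient step restricted to $k$ coordinates, over a constraint set that couples them, and shows that $k=2$ suffices on the probability simplex. That analysis uses exact partial derivatives, which involve all $N$ observations. We determine what is lost when they are replaced by unbiased samples.

Earlier results suggest that only speed should be lost. Sampled gradients can be combined with full projections [Lan12], and with coordinate steps over product sets [DL15, XY15]. Pair steps with exact gradients converge under a sum constraint together with bounds [NP14, RMS+23]. The closest work is that of Reddi et al. [RHD+15], whose Algorithm 2 is the sampled pair iteration for linear equality constraints and a separable nonsmooth term. They prove its convergence when the nonsmooth term is absent (their Theorem 5), and treat that term only with exact gradients (their Theorem 6). SEGA [HMR18] allows nonseparable constraints, but updates the whole vector.

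We show that the remaining combination fails, and we measure the failure. Let $2\le k<n$, and draw blocks independently from any fixed distribution that gives every $k$-set positive probability. Let the step sizes decrease to zero and have infinite sum.

1. **On the simplex, the approximation ratio for nonnegative linear losses is exactly $n/k$.** Two observations can drive the iterates, from every starting point, to a vertex whose cost is arbitrarily close to $n/k$ times the optimum. With uniform blocks, the limiting average cost never exceeds this factor (Propositions 3.1 and 3.5).

2. **On the simplex, the worst limiting error for smooth convex losses is**
$$\Theta\left(\frac{n-k}{\sqrt{nk}}\cdot\frac{\sigma}{\sqrt b}\right),$$
where $\sigma^2$ bounds the gradient variance and $b$ is the mini-batch size. The constants are absolute. The lower bound uses one outlier in one coordinate, and the upper bound holds for uniform blocks (Propositions 3.3 and 3.6).

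3. **Among compact convex sets with nonempty interior, only axis-parallel boxes give zero limiting error for all data.** Every other such set admits a failing least-squares problem with two observations (Proposition 4.1).

Nonlinear transformations of unbiased gradients are known to cause bias in Adam [RKK18], sign descent [KRSJ19] and gradient clipping [KHS23]. We borrow the device of a rare large gradient from that literature. In our setting the only nonlinearity is the Euclidean projection, which causes no limiting error when $k=n$. The bias arises because different blocks project in different directions.

## 2 Problem Statement and Approach

Let $X\subset\mathbb R^n$ be compact and convex, and let $f_1,\dots,f_N$ be convex with Lipschitz gradients. We consider
$$f^\star=\min_{y\in X}f(y),\qquad f=\frac1N\sum_{l=1}^N f_l .$$
A *block* is a set $S$ of $k$ coordinates, where $2\le k<n$. Write $X_S(y)=\{z\in X:z_i=y_i\text{ for }i\notin S\}$. The iteration is
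$$y^{t+1}=\arg\min_{z\in X_{S_t}(y^t)}\ (g^t)^\top(z-y^t)+\frac1{2\eta_t}\|z-y^t\|^2. \tag{1}$$
Here $g^t$ averages $\nabla f_l(y^t)$ over a uniformly random set of $b$ distinct observations, with $b=1$ unless stated otherwise. Taking $b=N$ and $\eta_t=1/L$, where $\nabla f$ is $L$-Lipschitz, recovers the method of [Sin15].

The block $S_t$ has a fixed distribution $P$ with $P(S)>0$ for every block, and all draws are independent. Put $p_i=P(i\in S)$ and $p_{ij}=P(i,j\in S)$.

Step sizes are deterministic, positive and nonincreasing. We call them *admissible* if $\eta_t\to0$ and $\sum_t\eta_t=\infty$. For a bounded random sequence $A_t$, define
$$\langle A_t\rangle=\limsup_{T\to\infty}\frac{\sum_{t<T}\eta_t\,\mathbb E A_t}{\sum_{t<T}\eta_t}.$$
The *limiting error* is $\langle f(y^t)-f^\star\rangle$. Admissible step sizes satisfy $\langle\eta_t\rangle=0$. Throughout,
$$\beta=\frac{n-k}{k},\qquad \rho=\frac{n-k}{\sqrt{nk}}.$$
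The letters $c,C,C'$ denote positive constants that may depend on the problem and on $P$, but not on the iterate or the step sizes.

### 2.1 Approach

Write one step of (1) as $y^+=y-\eta d$, and write $d(S)$ when the block matters. Until Section 4, $X$ is the simplex $\Delta=\{y\ge0:\mathbf 1^\top y=1\}$. Adding a multiple of $\mathbf 1$ to $g$ then leaves the step unchanged.

Let $G$ bound $\max_i g_i-\min_i g_i$ over all sampled gradients. Put $x_i=y_i/\eta$, and call coordinate $i$ *heavy* if $x_i\ge G$.

**Proposition 2.1** *The step is given by*
$$d_i=\min\{x_i,\ g_i-\lambda\}\quad(i\in S),\qquad d_i=0\quad(i\notin S), \tag{2}$$
*for any $\lambda$ that makes $\sum_i d_i=0$. One can choose $\lambda$ between the minimum and the mean of $(g_i)_{i\in S}$. With this choice, $|d_i|\le G$ for all $i$, and $d_i=g_i-\lambda$ for heavy $i\in S$.*

**Proof** Equation (2), together with $\sum_i d_i=0$, is the KKT system of (1). The sum is continuous in $\lambda$, nonnegative at the minimum, and nonpositive at the mean. The remaining claims follow from $|g_i-\lambda|\le G$. ∎

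We always make this choice of $\lambda$.

The idea of our construction is as follows. Coordinate 1 is optimal, coordinate 2 is worse, and the other coordinates are so expensive that they stay almost empty. Occasionally a sample makes coordinate 1 look bad, and some of its mass spills into the empty coordinates. They soon release it to whichever of coordinates 1 and 2 they meet first.

This produces a flow from 1 to 2 of the same order in $\eta$ as the gradient step, so shrinking $\eta$ does not remove it. The direct flow back to coordinate 1 needs a block containing both 1 and 2, which is comparatively rare. We first give conditions under which the indirect flow wins, and then verify them for specific data in Section 3.

### 2.2 Proof of Convergence to the Wrong Vertex

**Assumption 2.2** *The coordinates are labelled so that $p_{12}=\min_{i\ne j}p_{ij}$.*

**Assumption 2.3** *The losses are linear, and every sampled gradient equals $(D,0,h,\dots,h)$ up to a multiple of $\mathbf 1$. For a constant $M>0$, each sample is of one of two kinds:*

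- *an ordinary sample has $D\le0$ and $h=M$;*
- *a spike has $D>0$, $\ 0\le 2h\le D$ and $D-h\le M$.*

*Ordinary samples have probability $q>0$.*

On a spike put $s=D-h$ and $s'=D-2h$, so that $0\le s'\le s\le M$. On an ordinary sample put $s=s'=0$.

**Assumption 2.4** *We have*
$$\chi:=\frac{\mathbb E s}{qM}<1,\qquad \kappa:=\mathbb E D+(1-\chi)\beta\,\mathbb E s-\chi\,\mathbb E s'>0 .$$

These assumptions allow $\mathbb E D<0$, in which case the vertex $e_1$ is better than $e_2$.

For $j\ge3$ define
$$\alpha_j=P(1,j\in S,\ 2\notin S),\qquad \gamma_j=P(2,j\in S,\ 1\notin S),\qquad \tau_j=P(1,2,j\in S),$$
$$w_j=\frac{\gamma_j+\tau_j/2}{\alpha_j+\gamma_j+\tau_j}\in(0,1).$$
Informally, $w_j$ is the share of the mass at $j$ that we credit to coordinate 2. With $R=M/k$, our potential is
$$W_\eta(y)=y_1+\sum_{j\ge3}\Big[\big(1-(1-\chi)w_j\big)y_j+w_j(y_j-\eta R)_+\Big].$$
The last term pays for mass that may be too large to release in one step. Note that
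$$c(1-y_2)\le W_\eta(y)\le2(1-y_2).$$

**Proposition 2.5** *Under Assumptions 2.2–2.4, if coordinate 1 is heavy, then*
$$\mathbb E\,W_\eta(y^+)\le W_\eta(y)-\tfrac12p_{12}\kappa\eta .$$

**Proof** If $S$ contains neither 1 nor 2, then $g$ is constant on $S$ and $d=0$, so we discard these blocks. Let $\theta_S$ be $1$, $\frac12$ or $0$ according as $S\cap\{1,2\}$ is $\{1\}$, $\{1,2\}$ or $\{2\}$. When $1,2\in S$, (2) gives $d_1-d_2\ge D$. Since $\sum_i d_i=0$, in all three cases
$$d_1\ge\frac D2\,\mathbf 1_{\{1,2\in S\}}-\theta_S\sum_{j\ge3}d_j .$$
Consequently
$$\frac{W_\eta(y)-W_\eta(y^+)}{\eta}\ge\frac D2\,\mathbf 1_{\{1,2\in S\}}+\sum_{j\ge3}Z_j, \tag{3}$$
where
$$Z_j=\big(1-\theta_S-(1-\chi)w_j\big)d_j+w_j\big[(x_j-R)_+-(x_j-d_j-R)_+\big].$$
We have $Z_j=0$ for $j\notin S$. Put $\bar x_j=\min\{x_j,R\}$, and consider a block containing $j$.

*Ordinary samples.* The mean of $g$ on $S$ is at most $M-R$, so (2) gives $\bar x_j\le d_j\le x_j$. The bracket in $Z_j$ is therefore at least $d_j-\bar x_j$. The coefficient of $d_j$ in the first term is at least $-w_j$, and hence
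$$Z_j\ge\big(1-\theta_S-(1-\chi)w_j\big)\bar x_j .$$
The relevant blocks have total probability $\alpha_j+\gamma_j+\tau_j$, and over them $\sum_SP(S)(1-\theta_S)=\gamma_j+\tau_j/2$. By the definition of $w_j$,
$$\mathbb E_SZ_j\ge\chi w_j(\alpha_j+\gamma_j+\tau_j)\bar x_j\ge\chi w_jp_{1j}\bar x_j. \tag{4}$$

*Spikes.* If $1\notin S$, then $\lambda\le h$, so $d_j\ge0$ and $Z_j\ge0$. If $1\in S$, the mean of $g$ on $S$ is a valid $\lambda$ in (2), because only the heavy coordinate 1 loses mass. Thus $d_j=-s/k$ if $2\notin S$, and $d_j=-s'/k$ if $2\in S$.

For $0\le u\le R$ we have
$$(x_j+u-R)_+-(x_j-R)_+\le u\bar x_j/R.$$
Indeed, equality holds at $x_j=0$ and for $x_j\ge R$, and the left side is convex in $x_j$ on $[0,R]$. It follows that
$$\mathbb E_SZ_j\ge\frac{(1-\chi)w_j(\alpha_js+\tau_js')}{k}-\frac{\tau_js'}{2k}-\frac sM\,w_jp_{1j}\bar x_j. \tag{5}$$

*Summation.* When we average (4) and (5) over the sample, the terms containing $\bar x_j$ cancel, since $q\chi=\mathbb Es/M$. For the remaining terms we use
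$$2w_j\alpha_j\ge\min\{\alpha_j,\gamma_j\},\qquad 2w_j(\alpha_j+\tau_j)\ge\min\{\alpha_j,\gamma_j\}+\tau_j .$$
If $\gamma_j\ge\alpha_j$, these follow from $w_j\ge\frac12$. Otherwise, after multiplication by $\alpha_j+\gamma_j+\tau_j$, they reduce to $(\alpha_j-\gamma_j)(\gamma_j+\tau_j)\ge0$ and $(\alpha_j-\gamma_j)\gamma_j\ge0$.

Assumption 2.2 gives $\min\{\alpha_j,\gamma_j\}+\tau_j\ge p_{12}$, and counting gives $\sum_j\tau_j=(k-2)p_{12}$. Writing $\alpha_js+\tau_js'=\alpha_j(s-s')+(\alpha_j+\tau_j)s'$, we obtain
$$\sum_{j\ge3}w_j(\alpha_js+\tau_js')\ge\frac{p_{12}}2\big[(n-k)s+(k-2)s'\big].$$
The right side of (3) therefore has expectation at least
$$\frac{p_{12}}2\Big[\mathbb ED+(1-\chi)\beta\,\mathbb Es-\chi\frac{k-2}{k}\,\mathbb Es'\Big]\ge\frac{p_{12}\kappa}2 .\qquad∎$$

It follows that the method satisfies the usual form of a stochastic gradient guarantee, with $e_2$ in place of the minimizer.

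**Proposition 2.6** *Under Assumptions 2.2–2.4, for every $y^0\in\Delta$ and every $T$,*
$$\sum_{t<T}\eta_t\,\mathbb E(1-y_2^t)\le C\Big(1+\sum_{t<T}\eta_t^2\Big).$$
*In particular, $\langle1-y_2^t\rangle$ is zero for admissible step sizes, and is at most $C\eta$ for a constant step size $\eta$. If the step sizes are admissible and square summable, then $y^t\to e_2$ almost surely.*

**Proof** Fix $j\ge3$ with $x_j\ge R$. Whether or not coordinate 1 is heavy, the upper bound on $\lambda$ gives the following:

- if $1,j\in S$, then $d_j\ge R$ on an ordinary sample and $d_j\ge-s/k$ on a spike;
- on all other blocks, $d_j\ge0$.

Hence $\mathbb Ed_j\ge p_{1j}qR(1-\chi)>0$. If instead $x_j<R$, then $\eta y_j\le R\eta^2$. In both cases,
$$\mathbb E(y_j^+)^2\le y_j^2-c\eta y_j+C\eta^2 .$$

Let $z=\sum_{j\ge3}y_j$. One step changes $W_\eta$ by at most $C\eta$. If coordinate 1 is heavy, Proposition 2.5 applies. If it is not, then $W_\eta(y)\le\eta G+2z$. In both cases,
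$$\mathbb E\,W_\eta(y^+)^2\le W_\eta(y)^2-p_{12}\kappa\eta W_\eta(y)+C\eta z+C\eta^2 .$$
For a sufficiently large constant $K$, the function $V_\eta(y)=W_\eta(y)^2+K\sum_{j\ge3}y_j^2$ therefore satisfies
$$\mathbb E\,V_\eta(y^+)\le V_\eta(y)-c\eta(1-y_2)+C\eta^2. \tag{6}$$
Replacing $\eta_t$ by $\eta_{t+1}$ increases $V$ by at most $C(\eta_t-\eta_{t+1})$. Summing (6) and using $\eta_0\le1+\eta_0^2$ proves the first claim.

For the last claim we use the Robbins–Siegmund theorem [RS71]. If nonnegative adapted sequences satisfy $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-A_t+B_t$ and $\sum B_t<\infty$, then almost surely $V_t$ converges and $\sum A_t<\infty$.

Here it shows that $V_{\eta_t}(y^t)$ converges and that $\liminf(1-y_2^t)=0$. Since $V_\eta(y)$ lies between two positive constant multiples of $(1-y_2)^2$, we conclude that $y_2^t\to1$. ∎

## 3 Sharp Bounds for Specific Classes of Losses

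We label the coordinates as in Assumption 2.2 and verify the other two assumptions for two datasets. We then show that, for uniform blocks, the first is extremal and the second is extremal up to a constant.

### 3.1 Assumptions 2.3 and 2.4 for Two Nonnegative Losses

**Proposition 3.1** *Let $1<\nu<n/k$, and choose $M>1$ with $(1-1/M)\,n/k>\nu$. For the losses*
$$f_1(y)=y_1,\qquad f_2(y)=\nu y_2+(M+\nu)\sum_{j\ge3}y_j,$$
*every starting point and all admissible step sizes give $\langle f(y^t)\rangle=\nu f^\star$. If the step sizes are also square summable, then $f(y^t)\to\nu f^\star$ almost surely.*

**Proof** The first gradient is a spike with $D=s=s'=1$. After subtracting $\nu\mathbf 1$, the second is ordinary with $D=-\nu$. Thus $\chi=1/M$ and
$$2\kappa=1-\nu+(1-\chi)\beta-\chi=(1-\chi)\frac nk-\nu>0.$$
Apply Proposition 2.6, noting that $f^\star=f(e_1)=\frac12$ and $f(e_2)=\nu/2$. ∎

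The framework of [Sin15] also permits cycling through the blocks. This does not improve the ratio.

**Proposition 3.2** *Suppose that each cycle visits every block once, in a prescribed order, and uses a single step size. Proposition 3.1 remains true after sufficiently many zero losses are added to the dataset.*

**Proof** Let $B=\binom nk$, and let $\pi$ be the probability of drawing one of the two original losses. Zero losses do not move the iterate. With probability $B\pi(1-\pi)^{B-1}$, a cycle draws exactly one original loss. Its position is then uniform, so the cycle is one step of (1) with uniform $P$, and (6) applies.

Two or more such draws have probability at most $(B\pi)^2$. Any cycle starting at $y$ changes $V_\eta$ by at most $C'\big(\eta(1-y_2)+\eta^2\big)$, with $C'$ independent of $\pi$. For small $\pi$, inequality (6) therefore holds for a whole cycle, with new constants. The proof of Proposition 2.6 now applies to the ends of the cycles, and the intermediate iterates differ from these by $O(\eta)$. Finally, adding zero losses only rescales $f$. ∎

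### 3.2 Assumptions 2.3 and 2.4 for a Single Outlier

We say that the data have *variance at most $\sigma^2$* if $\frac1N\sum_l\|\nabla f_l(y)-\nabla f(y)\|^2\le\sigma^2$ for all $y\in\Delta$.

**Proposition 3.3** *For every $\sigma>0$ and every mini-batch size $b$, there are linear losses with variance at most $\sigma^2$ such that*
$$\langle f(y^t)-f^\star\rangle\ge\frac{\rho\sigma}{12\sqrt b}$$
*for every starting point and all admissible step sizes. All the losses but one are equal, and the exceptional loss differs in a single coefficient.*

**Proof** Let $m=\lceil3n/k\rceil$, so that $4\le m\le4n/k$, and set
$$N=bm,\qquad M=\frac\sigma3\sqrt{\frac mb},\qquad \delta=\frac{\beta M}{2m},\qquad H=\frac{2M+m\delta}{m-1}.$$
Give $N-1$ losses the gradient $v=(-H,0,M,\dots,M)$, and give the last one the gradient $v+b(2M+H)e_1$. Since $\delta\le M/6$,
$$2M+H=\frac m{m-1}(2M+\delta)\le3M.$$
The variance is thus at most $9b^2M^2/N=\sigma^2$.

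A mini-batch contains the outlier with probability $1/m$. It is then a spike with $D=2M$, $s=M$ and $s'=0$. Otherwise it is ordinary. Hence
$$\mathbb ED=-\delta,\qquad \chi=\frac1{m-1}\le\frac13,\qquad \kappa\ge-\delta+\frac{2\beta M}{3m}=\frac\delta3>0.$$
By Proposition 2.6, the limiting error is
$$f(e_2)-f(e_1)=\delta=\frac{\beta\sigma}{6\sqrt{mb}}\ge\frac{\rho\sigma}{12\sqrt b}.\qquad∎$$

For $k\le n/2$, guaranteeing error $\epsilon$ on all data of variance at most $\sigma^2$ therefore requires
$$kb\ge\frac{n\sigma^2}{576\,\epsilon^2}.$$
The left side is the number of sampled partial derivatives in *one iteration*. For linear losses and $\epsilon\le\sigma$, the right side is, up to a constant, enough for an *entire run* of projected stochastic gradient descent, which needs $O(\sigma^2/\epsilon^2)$ sampled gradients [Lan12].

### 3.3 Matching Upper Bounds for Uniform Blocks

Let $P$ be uniform. For distinct coordinates $r$ and $i$, put
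$$p=P(r,i\in S)=\frac{k(k-1)}{n(n-1)},\qquad p'=P(r\in S,\ i\notin S)=\frac{k(n-k)}{n(n-1)}.$$

**Proposition 3.4** *Fix $y$, $\eta$ and $g$. If $r$ is heavy, then for every $i$,*
$$\mathbb E_S(d_r-d_i)\ge p(g_r-g_i)-p\beta(g_i-g_r)_+. \tag{7}$$
*If $k\ge3$, then also*
$$\mathbb E_S(d_r-d_i)\ge p(g_r-g_i)-5p'\sqrt{\mathbb E_S\|d\|^2/p}. \tag{8}$$

**Proof** The case $i=r$ is trivial, so let $i\ne r$. On blocks containing both coordinates, (2) gives $d_r-d_i\ge g_r-g_i$. Blocks containing exactly one of them come in pairs $U\cup\{r\}$ and $U\cup\{i\}$, where $U$ consists of $k-1$ other coordinates. Set
$$\Gamma(U)=d_i(U\cup\{i\})-d_r(U\cup\{r\}).$$
For uniformly random $U$,
$$\mathbb E_S(d_r-d_i)\ge p(g_r-g_i)-p'\,\mathbb E_U\Gamma .$$

Let $\lambda$ and $\lambda'$ be the multipliers of $U\cup\{r\}$ and $U\cup\{i\}$. The function $\psi(u)=-\sum_{j\in U}\min\{x_j,g_j-u\}$ is nondecreasing and $(k-1)$-Lipschitz, and
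$$\Gamma=\psi(\lambda')-\psi(\lambda),\qquad \Gamma\le g_i-g_r-(\lambda'-\lambda).$$
If $\Gamma>0$, the first relation gives $\lambda'-\lambda\ge\Gamma/(k-1)$. Therefore $\Gamma\le\frac{k-1}k(g_i-g_r)_+$. This proves (7), since $p'(k-1)/k=p\beta$.

For (8), write $\hat d=d(U\cup\{r\})$ and $A=-\hat d_r=\sum_{l\in U}\hat d_l$. For $j\in U$, let $d^{(j)}$ be the step on the block $(U\setminus\{j\})\cup\{r,i\}$. We know that $\Gamma\le x_i+A$ and $\Gamma\le(g_i-g_r)_+$. By (2), either $d_i^{(j)}=x_i$ or $d_i^{(j)}-d_r^{(j)}=g_i-g_r$. Thus
$$\Gamma\le\sqrt2\,\|d^{(j)}\|+A_+\qquad(j\in U).$$

Let $j^*$ maximize $\hat d_l$ over $l\in U$, and take $j\ne j^*$. If the multiplier of $d^{(j)}$ is at least $\lambda$, then $A\le-d_r^{(j)}$. Otherwise $d_l^{(j)}\ge\hat d_l$ for all $l\in U\setminus\{j\}$, and so
$$A\le\sum_{l\in U\setminus\{j\}}d_l^{(j)}+d_{j^*}^{(j)}=-d_r^{(j)}-d_i^{(j)}+d_{j^*}^{(j)} .$$
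In either case $A_+\le\sqrt3\,\|d^{(j)}\|$. Since $k\ge3$, this covers at least half of the indices $j\in U$. Hence $\Gamma$ is at most $\sqrt2+2\sqrt3<5$ times the average of $\|d^{(j)}\|$ over $j\in U$.

For uniform $U$ and $j$, the block defining $d^{(j)}$ is uniform among those containing $r$ and $i$. Therefore
$$\mathbb E_U\Gamma\le5\,\mathbb E_S\big[\|d\|\ \big|\ r,i\in S\big]\le5\sqrt{\mathbb E_S\|d\|^2/p}.\qquad∎$$

To use these comparisons, let $y^\star$ minimize $f$ and observe that
$$\tfrac12\|y^+-y^\star\|^2=\tfrac12\|y-y^\star\|^2-\eta\sum_{r,i}y_ry_i^\star(d_r-d_i)+\tfrac12\eta^2\|d\|^2. \tag{9}$$
Coordinates that are not heavy have total mass at most $n\eta G$, and both sides of (7) and (8) are bounded. In the expectation of (9), we may therefore apply either comparison to *all* $r$ at a cost of $C\eta^2$.

**Proposition 3.5** *For uniform blocks, admissible step sizes and linear losses with nonnegative coefficients,*
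$$\langle f(y^t)\rangle\le\frac nk\,f^\star.$$

**Proof** Since $g\ge0$, we have $(g_i-g_r)_+\le g_i$. By (7) and (9),
$$\tfrac12\mathbb E\|y^+-y^\star\|^2\le\tfrac12\|y-y^\star\|^2-\eta p\big[f(y)-(1+\beta)f^\star\big]+C\eta^2 .$$
Sum over $t$ and divide by $\sum_{t<T}\eta_t$. ∎

Together with Proposition 3.1, this shows that $n/k$ is the best ratio over all the distributions $P$, and that uniform sampling attains it.

**Proposition 3.6** *For uniform blocks, admissible step sizes and smooth convex losses with variance at most $\sigma^2$,*
$$\langle f(y^t)-f^\star\rangle\le\frac{15\rho\sigma}{\sqrt b}.$$

**Proof** Put $F(y)=f(y)-f^\star$, $\xi=g-\nabla f(y)$ and $\bar\sigma=\sigma/\sqrt b$. Sampling without replacement gives $\mathbb E\|\xi\|^2\le\bar\sigma^2$.

Since $y^+$ is the projection of $y-\eta g$ onto a convex set containing $y$, we have $g^\top d\ge\|d\|^2$. Writing $\xi_S$ for $\xi$ with its entries outside $S$ set to zero, we get $\nabla f(y)^\top d\ge\frac12\|d\|^2-\frac12\|\xi_S\|^2$. Smoothness then gives
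$$\mathbb Ef(y^+)\le f(y)-\frac\eta2\Big(\mathbb E\|d\|^2-\frac kn\bar\sigma^2\Big)+C\eta^2 .$$
Summing over $t$ yields
$$\langle\|d^t\|^2\rangle\le k\bar\sigma^2/n. \tag{10}$$

*Small blocks.* Let $i$ minimize $\partial_if(y)$. Convexity gives $F(y)\le\sum_ry_r\big(\partial_rf(y)-\partial_if(y)\big)$, and coordinates that are not heavy contribute at most $n\eta G^2$. If $F(y)>n\eta G^2$, some heavy $r$ therefore satisfies
$$\partial_rf(y)-\partial_if(y)\ge F(y)-n\eta G^2.$$
On blocks containing $r$ and $i$ we have $\sqrt2\|d\|\ge g_r-g_i$. By Jensen's inequality,
$$\mathbb E\|d\|^2\ge\frac p2\big(F(y)-n\eta G^2\big)_+^2 .$$
With (10), this gives
$$\langle F(y^t)\rangle\le\bar\sigma\sqrt{2(n-1)/(k-1)}.$$
For $k\le n/2$ the right side is at most $2\bar\sigma\sqrt{n/k}\le4\rho\bar\sigma$. For $(n,k)=(3,2)$ it is less than $5\rho\bar\sigma$.

*Large blocks.* In the remaining cases $k\ge3$ and $n\le2k-1$. Insert (8) into (9), use $\nabla f(y)^\top(y-y^\star)\ge F(y)$, and sum over $t$. Jensen's inequality and (10) give
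$$\langle F(y^t)\rangle\le\frac{5p'}p\sqrt{\frac{k\bar\sigma^2}{np}}=5\,\frac{n-k}{k-1}\sqrt{\frac{n-1}{k-1}}\ \bar\sigma\le15\rho\bar\sigma .$$
The last step uses $(n-1)/(k-1)\le2$ and $\sqrt{nk}/(k-1)\le3/\sqrt2$. ∎

## 4 Other Compact Convex Sets

The failure does not depend on corners or on an equality constraint. The following result covers, for example, every $\ell_p$ ball with $1\le p<\infty$. The distribution $P$ is again arbitrary with full support.

**Proposition 4.1** *Let $X$ be compact and convex with nonempty interior. If $X$ is an axis-parallel box, the limiting error is zero for all data and all admissible step sizes. Otherwise there are two losses $f_l(y)=\frac12\|y-z_l\|^2$ and a constant $c_0>0$ such that the limiting error is at least $c_0$, for every starting point and all admissible step sizes.*

**Proof** For a box we use the argument of [DL15]. The projection acts coordinatewise, so $V(y)=\sum_i(y_i-y_i^\star)^2/(2p_i)$ satisfies
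$$\mathbb EV(y^+)\le V(y)-\eta\big(f(y)-f^\star\big)+C\eta^2.$$
Summing proves the first claim.

*The data.* Suppose $X$ is not a box. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [Roc70, Theorem 18.8]. Hence some boundary point $y^\star$ has a unique unit outer normal $a$ with at least two nonzero entries. Label the coordinates so that $a_1a_2\ne0$ and $p_1\le p_2$. Put
$$A=\sum_{S\ni1}\frac{P(S)}{\|a_S\|^2},\qquad B=\sum_{S\ni1,2}\frac{P(S)}{\|a_S\|^2}.$$
Since $k<n$, we have $B<A$. Choose $\omega\in(0,1)$ with $\zeta:=(B+\omega)/A<1$, and define
$$v_1=-e_1/a_1,\qquad v_2=e_1/a_1-\omega a,\qquad f_l(y)=\tfrac12\|y-y^\star+v_l\|^2 .$$
Then $\nabla f(y^\star)=-\omega a/2$. Thus $y^\star$ is the minimizer, and $f(y)-f^\star\ge\frac12\|y-y^\star\|^2$ on $X$.

*A half-space model.* For $u\in[0,\infty]$ and $g$ uniform on $\{v_1,v_2\}$, let $-d$ be the projection of $-g_S$ onto the vectors $z$ supported on $S$ with $a^\top z\le u$. Explicitly,
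$$d=g_S+\mu a_S,\qquad \mu=\frac{(-a_S^\top g_S-u)_+}{\|a_S\|^2},$$
with $\mu=0$ if $a_S=0$. The two samples behave as follows:

- for $g=v_1$, we have $\mu=(1-u)_+/\|a_S\|^2$ if $1\in S$, and $\mu=0$ otherwise;
- for $g=v_2$, we have $\mu=0$ if $1\in S$, and $\mu\le(\omega-u)_+\le\omega(1-u)_+$ otherwise.

The numbers $m_i=\mathbb E[\mu\mathbf 1_{\{i\in S\}}]$ therefore satisfy
$$m_1=\tfrac12A(1-u)_+,\qquad m_2\le\tfrac12(B+\omega)(1-u)_+=\zeta m_1 .$$
Also $\mathbb Ed_i=a_i(m_i-\omega p_i/2)$. With $\ell=\zeta e_1/(p_1a_1)-e_2/(p_2a_2)$, we obtain, for every $u$,
$$\mathbb E\,\ell^\top d=\frac{\zeta m_1}{p_1}-\frac{m_2}{p_2}+\frac{(1-\zeta)\omega}2\ge\frac{(1-\zeta)\omega}2=:2c_1. \tag{11}$$

*Transfer to $X$.* We claim that the true step satisfies $\mathbb E\,\ell^\top d\ge c_1$ whenever $y\in X$ is close enough to $y^\star$ and $\eta$ is small enough. Otherwise there is a sequence of violations with $y\to y^\star$ and $\eta\to0$. Pass to a subsequence along which $\operatorname{dist}(y,\partial X)/\eta\to u\in[0,\infty]$.

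Let $h_X$ be the support function of $X$. The set $(X-y)/\eta$ is defined by the inequalities
$$v^\top z\le\frac{h_X(v)-v^\top y}{\eta}\qquad(\|v\|=1).$$
The smallest right side is $\operatorname{dist}(y,\partial X)/\eta$. By uniqueness of the normal, the minimizing vectors $v$ tend to $a$, and the right sides tend to infinity uniformly outside any neighborhood of $a$. Consequently, every $z$ with $a^\top z<u$ eventually belongs to $(X-y)/\eta$, while every limit of points of these sets satisfies $a^\top z\le u$.

The true vector $-d$ is the projection of $-g_S$ onto the part of $(X-y)/\eta$ supported on $S$, and $\|d\|\le\|g_S\|$. If $a_S\ne0$, the points with $a^\top z<u$ are dense in the corresponding set of the model, so the true step converges to the model step. If $a_S=0$, then $g_S\to0$, so the true step tends to zero, which is again the model step. This contradicts (11) and proves the claim.

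Since $d$ is bounded and $f(y)-f^\star\ge\frac12\|y-y^\star\|^2$, it follows that
$$\mathbb E\,\ell^\top d\ge c_1-C\big(f(y)-f^\star\big)$$
for all $y\in X$ and all sufficiently small $\eta$. But $\sum_{t<T}\eta_t\ell^\top d^t=\ell^\top(y^0-y^T)$ is bounded. Taking expectations and dividing by $\sum_{t<T}\eta_t$ gives $\langle f(y^t)-f^\star\rangle\ge c_1/C$. ∎

## 5 Conclusion

The convergence guarantee of [Sin15] does not extend to sampled observations, even for linear programs over the simplex. There, with the best fixed block distribution of full support, subsampling costs exactly a factor $n/k$ for nonnegative linear losses. For smooth convex losses of bounded variance, the worst additive cost has order $\sigma(n-k)/\sqrt{nkb}$. Among full-dimensional compact convex sets, only axis-parallel boxes avoid a limiting error on all data.

These lower bounds concern the Euclidean update (1) with blocks chosen independently of the iterate. They leave room for methods that reduce the variance, adapt the blocks to the iterate, or replace the projection.
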